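\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\SSS}{\mathcal S}
\newcommand{\BL}{\mathcal B}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\E}{\mathbf E}
\newcommand{\Nor}{\mathsf N}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\hx}{\widehat{x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
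\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\begin{document}
\title{\sffamily The exponent $4/3$ in the almost sure convergence of the forward-backward-forward splitting algorithm with dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the errors in the stochastic forward-backward-forward algorithm may be when they are uncorrelated but need not be martingale differences. If $(\sigma_n)_{n\in\NN}$ is a nonincreasing bound on their standard deviations, then almost sure weak convergence is guaranteed for all monotone inclusions in separable Hilbert spaces if and only if $\sum_n\sigma_n^{4/3}<+\infty$. The exceptional null set does not depend on the operators. The condition remains necessary for a fixed operator and $q$-wise independent errors, however large $q$ is. For angle bounded operators, the exact condition is $\sum_n\sigma_n^2\log^2(n+2)<+\infty$. We apply these results to primal-dual splitting and to minimization with pairwise independent samples.
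\end{abstract}

{\bf Keywords:} monotone inclusion, operator splitting, forward-backward-forward algorithm, proximal point algorithm, nonsummable errors, limited independence, almost sure convergence

{\bf Mathematics Subject Classifications (2020):} 47H05, 47J25, 60F15, 62L20, 90C25

\section{Introduction}

Tseng's forward-backward-forward algorithm \cite{Tseng} solves the inclusion $0\in Ax+Bx$ in a real Hilbert space, where $A$ is maximally monotone and $B$ is monotone and Lipschitzian. It underlies the primal-dual methods of \cite{BAC,CP12}. Like the proximal point algorithm \cite{Rock}, to which it reduces when $B=0$, it tolerates summable errors \cite{BAC}. V\~u \cite{Vu} allowed the errors to be random, and proved almost sure weak convergence when their conditional $L^2$ norms are summable. Hypotheses of the same type are used in \cite{CM,CP15}.

Let $\sigma_n$ denote the size of the errors at iteration $n$. The condition $\sum_n\sigma_n<+\infty$ takes no advantage of cancellation between errors. If the errors in the evaluations of $B$ are martingale differences, it can be relaxed to $\sum_n\sigma_n^2<+\infty$ \cite{BMSV,CSSV}. This requires each error to be centered given the whole past, which may fail when the samples are only pairwise independent, when the noise is serially correlated, or when the operators are built from the random numbers that drive the algorithm. The classical theory of dependent noise \cite{BMP,KC} works in finite dimension with an attractor of the mean flow, whereas the flow of a monotone operator need not approach its zeros at all.

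Our aim is to find the exact condition which replaces these two when the errors are merely uncorrelated. For nonincreasing $(\sigma_n)_{n\in\NN}$, the answer is
\begin{equation}\label{e:43}
\sum_{n\in\NN}\sigma_n^{4/3}<+\infty .
\end{equation}
Under \eqref{e:43}, the algorithm converges on a single event of probability one for all operators and all starting points, even with state-dependent errors in each of its three evaluations (Corollary~\ref{c:43}). If \eqref{e:43} fails then, for every $q$, there are a deterministic operator and centered $q$-wise independent errors for which every trajectory is unbounded (Theorem~\ref{t:sharp}). Thus, for $\sigma_n=(n+1)^{-\theta}$, the critical value of $\theta$ is $1$ for arbitrary errors, $3/4$ under every finite degree of independence $q\geq2$, and $1/2$ under full independence. The loss comes from the rotational part of the operators: for angle bounded operators, which include subdifferentials, the exact condition is the one in the Rademacher--Menshov theorem (Theorems~\ref{t:angle} and \ref{t:sharp}). The sufficiency of \eqref{e:43} rests on a deterministic class of admissible error sequences, which we show to be the largest possible (Theorems~\ref{t:path} and \ref{t:max}).

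Section~\ref{s:2} contains the notation and the estimates on the noise. The convergence theorems are proved in Section~\ref{s:3}, and their converses in Section~\ref{s:4}. Section~\ref{s:5} treats composite inclusions and minimization problems.

\section{Notation, background, and preliminary results}\label{s:2}

All Hilbert spaces are real and separable, with scalar product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. The iterates lie in a Hilbert space $\HH$ and the noise in a Hilbert space $\EE$. The space of bounded linear operators from $\EE$ to $\HH$ is $\BL(\EE,\HH)$, and $\weakly$ stands for weak convergence. For $A\colon\HH\to2^{\HH}$, we write $\gra A$, $\zer A$, and $J_A=(\operatorname{Id}+A)^{-1}$ for its graph, its set of zeros, and its resolvent.

We use the following facts from \cite{BC}. Every monotone subset of $\HH\times\HH$ is contained in the graph of a maximally monotone operator. If $A$ is maximally monotone, then $J_A$ is nonexpansive on $\HH$, $\gra A$ is sequentially closed in the weak$\times$strong topology, and $A+B$ is maximally monotone for every monotone Lipschitzian $B\colon\HH\to\HH$. Opial's lemma states that, if $Z\neq\varnothing$, $(\|x_n-z\|)_{n\in\NN}$ converges for every $z\in Z$, and all weak sequential cluster points of $(x_n)_{n\in\NN}$ are in $Z$, then $(x_n)_{n\in\NN}$ converges weakly to a point in $Z$.

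An operator $A$ is demiregular at $x$ if $(x_n,u_n)\in\gra A$, $x_n\weakly x$, and $u_n\to u\in Ax$ imply $x_n\to x$. A monotone operator $A$ is \emph{angle bounded} \cite{BH,BB} if, for some $\kappa\in\RPP$,
\begin{equation}\label{e:angle}
\scal{v-u}{z-y}\leq\kappa\scal{w-u}{z-x}\quad\text{for all }(x,u),(y,v),(z,w)\in\gra A .
\end{equation}
By cyclic monotonicity, subdifferentials of convex functions satisfy \eqref{e:angle} with $\kappa=1$.

A sequence of random vectors is \emph{$q$-wise independent} if any $q$ of its terms are independent. A sequence $(\xi_n)_{n\in\NN}$ of $\EE$-valued random vectors is \emph{quasi-orthogonal with profile} $(\sigma_n)_{n\in\NN}$, where $\sigma_n>0$, if
\begin{equation}\label{e:qo}
\E\Big\|\sum_n\lambda_n\xi_n\Big\|^2\leq\sum_n\lambda_n^2\sigma_n^2
\end{equation}
for every finitely supported real sequence $(\lambda_n)_{n\in\NN}$. This holds if $\E\|\xi_n\|^2\leq\sigma_n^2$ and $\E\scal{\xi_m}{\xi_n}=0$ for $m\neq n$, in particular for centered pairwise independent vectors. It also holds, with a multiple of the profile, if $|\E\scal{\xi_m}{\xi_n}|\leq\sigma_m\sigma_n\chi_{|m-n|}$ for a summable sequence $(\chi_n)_{n\in\NN}$.

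We denote by $\SSS(\EE)$ the vector space of sequences $(\xi_n)_{n\in\NN}$ in $\EE$ of the form
\begin{equation}\label{e:S}
\xi_n=s_n+r_n-r_{n+1},\quad\text{where}\quad\sum_{n\in\NN}\|s_n\|<+\infty\quad\text{and}\quad\sum_{n\in\NN}\|r_n\|^2<+\infty .
\end{equation}
Clearly, $\ell^1(\EE)\subset\SSS(\EE)\subset\ell^2(\EE)$.

\begin{proposition}\label{p:43}
Let $(\xi_n)_{n\in\NN}$ be quasi-orthogonal with a nonincreasing profile which satisfies \eqref{e:43}. Then $(\xi_n)_{n\in\NN}\in\SSS(\EE)$ a.s.
\end{proposition}

\begin{proof}
After scaling, $\sigma_0\leq1$. Set $\tau_k=\sigma_{2^k}$, so that $\sum_k2^k\tau_k^{4/3}<+\infty$. Let $h_k$ be the largest power of $2$ not exceeding $\min\{2^k,\tau_k^{-2/3}\}$. Partition $\NN$ by taking $\{0\}$ and cutting each set $I_k=\{2^k,\ldots,2^{k+1}-1\}$ into intervals of $h_k$ integers. If $n$ belongs to the interval $I$ of this partition, set $r_n=-\sum_{i\in I,\,i<n}\xi_i$. Set $s_n=\sum_{i\in I}\xi_i$ if $n=\max I$, and $s_n=0$ otherwise. Then $\xi_n=s_n+r_n-r_{n+1}$, and \eqref{e:qo} gives
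\[
\E\sum_{n\in I_k}\|r_n\|^2\leq2^kh_k\tau_k^2\leq2^k\tau_k^{4/3},\qquad
\E\sum_{n\in I_k}\|s_n\|\leq\frac{2^k\tau_k}{\sqrt{h_k}}\leq\sqrt2\big(2^k\tau_k^{4/3}+2^{k/2}\tau_k\big).
\]
Since $\tau_k=O(2^{-3k/4})$, both bounds are summable in $k$.
\end{proof}

The rest of this section is needed only for angle bounded operators. Let $T>0$. For a bounded measurable function $F$ from $[0,T]$ to a Hilbert space, set
\[
[F]^2=\sup_{0<H<T}\frac1H\int_0^{T-H}\|F(t+H)-F(t)\|^2dt .
\]
This quantity is finite for step functions. For $\eta\in L^2(0,T;\EE)$, extended by $0$ to $\RR$, set
\[
\eta_H(t)=\frac1H\int_{t-H}^t\eta(u)du\quad\text{and}\quad
\Nor(\eta)=\sum_{H\in\{2^{-j}T\mid j\in\NN\}}\sqrt H\,\|\eta_H\|_{L^2(\RR)} .
\]
The first estimate below is a form of the duality between the Besov spaces $B^{-1/2}_{2,1}$ and $B^{1/2}_{2,\infty}$.

\begin{lemma}\label{l:besov}
Let $F$ and $\eta$ be as above, with $[F]<+\infty$. Then the following hold.
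\begin{enumerate}
\item If $F$ is $\EE$-valued, $\big|\int_0^T\scal{\eta}{F}\big|\leq\big\|\int_0^T\eta\big\|\,\|F\|_\infty+2\Nor(\eta)[F]$.
\item For every interval $J$, $[1_JF]\leq[F]+\sqrt2\|F\|_\infty$.
\item Let $0<H<T$, $D(u)=[u-H,u]\cap[0,T-H]$, and $Y(u)=H^{-1}\int_{D(u)}(F(u)-F(t))dt$ for $u\in[0,T]$. Then $[Y]\leq3[F]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Work on the circle $\RR/2T\ZZ$, with $\eta$ extended by $0$ and $F$ extended evenly. Let $0<H\leq T$. The norm of $\eta_H$ on the circle equals its norm on $\RR$. If $\overline F$ is the mean of $F$ on $[0,H]$, then
\[
\int_{-H}^0\|F(t+H)-F(t)\|^2dt\leq4\int_0^H\|F-\overline F\|^2=\frac4H\int_0^H\!\!\int_0^{H-r}\|F(u+r)-F(u)\|^2du\,dr\leq2H[F]^2.
\]
The same bound holds on $[T-H,T]$, and each of the two remaining arcs contributes at most $H[F]^2$. Since $\eta_{2H}=(\eta_H+\eta_H(\cdot-H))/2$, we obtain
\[
\Big|\int\scal{\eta_H-\eta_{2H}}{F}\Big|=\frac12\Big|\int\scal{\eta_H}{F-F(\cdot+H)}\Big|\leq\frac{\sqrt{6H}}2\|\eta_H\|_{L^2}[F].
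\]
Sum over $H=2^{-j}T$, and note that $\eta_H\to\eta$ in $L^2$ as $H\to0$, while $\eta_{2T}\equiv(2T)^{-1}\int_0^T\eta$.

(ii): The set of $t$ such that exactly one of $t$ and $t+H$ lies in $J$ has measure at most $2H$.

(iii): By Minkowski's inequality, $\|Y\|_{L^2}\leq\sqrt H[F]$. This settles shifts $s\geq H$. If $0<s<H$, then
\[
Y(u+s)-Y(u)=\frac{|D(u+s)|}{H}\big(F(u+s)-F(u)\big)+\frac1H\int\big(1_{D(u+s)}-1_{D(u)}\big)(t)\big(F(u)-F(t)\big)dt .
\]
The first term has norm at most $\sqrt s[F]$ in $L^2(0,T-s)$. In the second, $t-u$ lies in $[-H,s-H]\cup[0,s]$, so Minkowski's inequality bounds its norm by $(2s/H)\sqrt H[F]\leq2\sqrt s[F]$.
\end{proof}

\begin{proposition}\label{p:RM}
Let $(\gamma_n)_{n\in\NN}$ be a bounded sequence in $\RPP$, and let $(\xi_n)_{n\in\NN}$ be quasi-orthogonal with a profile such that
\begin{equation}\label{e:RM}
\sum_{n\in\NN}\sigma_n^2\log^2(n+2)<+\infty\quad\text{and}\quad\sup_{n\in\NN}\frac{\sigma_n^2}{\gamma_n}<+\infty .
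\end{equation}
For $k\in\NN$, set $I_k=\{2^k,\ldots,2^{k+1}-1\}$ and $T_k=\sum_{n\in I_k}\gamma_n$. Split $[0,T_k]$ into consecutive intervals $(Q_n)_{n\in I_k}$ of lengths $\gamma_n$, and let $\eta^k$ be equal to $\xi_n/\gamma_n$ on $Q_n$. Then the numbers
\begin{equation}\label{e:pi}
\pi_k=\Big\|\sum_{n\in I_k}\xi_n\Big\|+\sum_{n\in I_k}\|\xi_n\|^2+\Nor(\eta^k)^2
\end{equation}
are summable a.s.
\end{proposition}

\begin{proof}
Set $\nu_k=\sum_{n\in I_k}\sigma_n^2$. Then $\sum_k(k+1)^2\nu_k<+\infty$, hence $\sum_k\sqrt{\nu_k}<+\infty$. So the first two terms in \eqref{e:pi} have summable expectations. For $H=2^{-j}T_k$, we have $H\eta^k_H(t)=\sum_{n\in I_k}\lambda_n(t)\xi_n$, where $\lambda_n(t)=|Q_n\cap[t-H,t]|/\gamma_n$. Since $\lambda_n\leq\min\{1,H/\gamma_n\}$ and $\int\lambda_n=H$,
\[
\E\big[H\|\eta^k_H\|^2_{L^2}\big]\leq\sum_{n\in I_k}\sigma_n^2\min\{1,H/\gamma_n\}\leq\min\{\nu_k,C4^k2^{-j}\},
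\]
with $C$ independent of $j$ and $k$. Using the first bound for $j\leq4k$ and the second for $j>4k$, we get $(\E\,\Nor(\eta^k)^2)^{1/2}\leq(4k+1)\sqrt{\nu_k}+O(2^{-k})$. This is square summable.
\end{proof}

\section{The forward-backward-forward algorithm with dependent errors}\label{s:3}

We study the iteration of \cite[Corollary~3.2]{Vu}, with the step sizes absorbed in the errors. The errors may depend on the point at which they are committed.

\begin{algorithm}\label{a:1}
Let $A\colon\HH\to2^\HH$ be maximally monotone, let $\beta\geq0$, let $B\colon\HH\to\HH$ be monotone and $\beta$-Lipschitzian, and suppose that $Z=\zer(A+B)\neq\varnothing$. Let $G_1,G_2,G_3\colon\HH\to\BL(\EE,\HH)$ be Lipschitzian. Let $\varepsilon\in\left]0,1\right[$, let $(\gamma_n)_{n\in\NN}$ be a sequence in $\RPP$ with $\beta\gamma_n\leq1-\varepsilon$, let $(\xi_n)_{n\in\NN}$ be a sequence in $\EE$, and let $x_0\in\HH$. Set
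\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad\left\lfloor\begin{array}{ll}
y_n=x_n-\gamma_nBx_n+a_n,&\quad a_n=G_1(x_n)\xi_n\\
w_n=J_{\gamma_nA}y_n\\
p_n=w_n+b_n,&\quad b_n=G_2(w_n)\xi_n\\
q_n=p_n-\gamma_nBp_n+c_n,&\quad c_n=G_3(p_n)\xi_n\\
x_{n+1}=x_n-y_n+q_n .
\end{array}\right.
\end{equation}
\end{algorithm}

Arbitrary errors fit this model: take $\EE=\HH^3$, $\xi_n=(a_n,b_n,c_n)$, and let the $G_i$ be constant, equal to the coordinate maps.

In the proofs of this section, $(\xi_n)_{n\in\NN}$ is bounded and we fix $\hx\in Z$. The letter $C$ denotes constants which may depend on $\hx$ and on the data of Algorithm~\ref{a:1}, but not on any index. Set $G=G_2+G_3$ and
\begin{gather*}
\rho_n=1+\|x_n-\hx\|,\qquad\Delta_n=\max\{\|x_n-w_n\|,\|x_{n+1}-w_n\|\},\\
u_n=\gamma_n^{-1}(y_n-w_n)\in Aw_n,\qquad v_n=u_n+Bp_n .
\end{gather*}
Since $\hx=J_{\gamma_nA}(\hx-\gamma_nB\hx)$, we have $\|w_n-\hx\|\leq2\|x_n-\hx\|+\|a_n\|$. Therefore
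\begin{equation}\label{e:growth}
\|w_n-\hx\|\leq C\rho_n\quad\text{and}\quad\|a_n\|+\|b_n\|+\|c_n\|\leq C\rho_n\|\xi_n\| .
\end{equation}
By monotonicity, both terms of $D_n=\scal{u_n+B\hx}{w_n-\hx}+\scal{Bp_n-B\hx}{p_n-\hx}$ are nonnegative. Moreover,
\begin{equation}\label{e:D}
\scal{v_n}{w_n-\hx}=D_n-\scal{Bp_n-B\hx}{b_n}.
\end{equation}

\begin{lemma}\label{l:step}
Set $\Psi(w,z)=2G(w)^*(w-z)$. Then, for every $n\in\NN$ and $z\in\HH$,
\[
\|x_{n+1}-z\|^2+\varepsilon\Delta_n^2+2\gamma_n\scal{v_n}{w_n-z}\leq\|x_n-z\|^2+\scal{\xi_n}{\Psi(w_n,z)}+C\rho_n(\rho_n+\|z-\hx\|)\|\xi_n\|^2.
\]
\end{lemma}

\begin{proof}
We start from the identity
\[
\|x_{n+1}-z\|^2-\|x_n-z\|^2=2\scal{x_{n+1}-x_n}{w_n-z}+\|x_{n+1}-w_n\|^2-\|x_n-w_n\|^2 .
\]
By \eqref{e:alg}, $x_{n+1}-x_n=-\gamma_nv_n+G(w_n)\xi_n+(G_3(p_n)-G_3(w_n))\xi_n$, and the last vector has norm at most $C\rho_n\|\xi_n\|^2$. Next, $x_{n+1}-w_n=\gamma_n(Bx_n-Bp_n)-a_n+b_n+c_n$ has norm at most $(1-\varepsilon)\|x_n-w_n\|+C\rho_n\|\xi_n\|$. By convexity of the square,
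\[
\|x_{n+1}-w_n\|^2\leq(1-\varepsilon)\|x_n-w_n\|^2+C\rho_n^2\|\xi_n\|^2.
\]
Hence $\|x_{n+1}-w_n\|^2-\|x_n-w_n\|^2\leq-\varepsilon\Delta_n^2+C\rho_n^2\|\xi_n\|^2$, and \eqref{e:growth} completes the proof.
\end{proof}

\begin{theorem}\label{t:path}
In Algorithm~\ref{a:1}, suppose that $\inf_n\gamma_n>0$ and that $(\xi_n)_{n\in\NN}$ and $(\beta\gamma_n\xi_n)_{n\in\NN}$ belong to $\SSS(\EE)$. Then the following hold for some $\overline x\in Z$.
\begin{enumerate}
\item $\sum_n\|x_n-p_n\|^2<+\infty$ and $\sum_n\|y_n-q_n\|^2<+\infty$.
\item $x_n\weakly\overline x$ and $p_n\weakly\overline x$.
\item If $A+B$ is demiregular at $\overline x$, then $x_n\to\overline x$ and $p_n\to\overline x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\zeta_n=(\xi_n,\beta\gamma_n\xi_n)\in\EE^2$ as $s_n+r_n-r_{n+1}$, as in \eqref{e:S}. Set
\[
\Phi(w)=\big(\Psi(w,\hx),\,2\beta^{-1}G_2(w)^*(Bw-B\hx)\big),
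\]
where the second component is $0$ if $\beta=0$. Since $\gamma_n|\scal{Bp_n-Bw_n}{b_n}|\leq\|b_n\|^2$, Lemma~\ref{l:step} and \eqref{e:D} yield
\begin{equation}\label{e:one}
\|x_{n+1}-\hx\|^2+\varepsilon\Delta_n^2\leq\|x_n-\hx\|^2+\scal{\zeta_n}{\Phi(w_n)}+C\rho_n^2\|\xi_n\|^2 .
\end{equation}
Let $m<N$ and $R=\max_{m\leq n<N}\rho_n$. We have $\|\Phi(w_n)\|\leq CR^2$ for $m\leq n<N$, and $\|\Phi(w_n)-\Phi(w_{n-1})\|\leq CR(\Delta_{n-1}+\Delta_n)$ for $m<n<N$. Summation by parts gives
\[
\sum_{n=m}^{N-1}\scal{\zeta_n}{\Phi(w_n)}\leq CR^2\Big(\|r_m\|+\|r_N\|+\sum_{n\geq m}\|s_n\|\Big)+CR\sum_{n=m+1}^{N-1}\|r_n\|(\Delta_{n-1}+\Delta_n).
\]
The last term is at most $(\varepsilon/2)\sum_{n=m}^{N-1}\Delta_n^2+CR^2\sum_{n\geq m}\|r_n\|^2$. Summing \eqref{e:one}, we thus find numbers $\tau_m\to0$ such that
\begin{equation}\label{e:fejer}
(\forall N>m)\quad\|x_N-\hx\|^2+\frac\varepsilon2\sum_{n=m}^{N-1}\Delta_n^2\leq\|x_m-\hx\|^2+\tau_m\max_{m\leq n<N}\rho_n^2 .
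\end{equation}
If $\tau_m\leq1/4$, induction on $N$ gives $\|x_N-\hx\|^2\leq2\|x_m-\hx\|^2+1$. So $(\rho_n)_{n\in\NN}$ is bounded. Then \eqref{e:fejer} shows that $\sum_n\Delta_n^2<+\infty$ and that $\varlimsup\|x_n-\hx\|\leq\varliminf\|x_n-\hx\|$.

(i): Use $\|x_n-p_n\|\leq\Delta_n+\|b_n\|$ and $\|y_n-q_n\|\leq2\Delta_n$.

(ii)\&(iii): We have $x_n-w_n\to0$ and
\[
(A+B)w_n\ni u_n+Bw_n=\gamma_n^{-1}(x_n-w_n+a_n)+Bw_n-Bx_n\to0 .
\]
Hence every weak sequential cluster point of $(x_n)_{n\in\NN}$ is in $Z$. Since $\hx\in Z$ is arbitrary, Opial's lemma gives (ii). Under demiregularity $w_n\to\overline x$, which gives (iii).
\end{proof}

\begin{corollary}\label{c:43}
Let $(\gamma_n)_{n\in\NN}$ be deterministic, with $\inf_n\gamma_n>0$. Let $(\xi_n)_{n\in\NN}$ be the sum of an a.s.\ absolutely summable random sequence and of a quasi-orthogonal sequence whose profile is nonincreasing and satisfies $\sum_n\sigma_n^{4/3}<+\infty$. Then there is an event of probability one on which the conclusions of Theorem~\ref{t:path} hold simultaneously for all choices of the remaining data in Algorithm~\ref{a:1}.
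\end{corollary}

\begin{proof}
By Proposition~\ref{p:43}, $(\xi_n)_{n\in\NN}\in\SSS(\EE)$ a.s. If $(\gamma_n)_{n\in\NN}$ is bounded, the same proposition gives $(\gamma_n\xi_n)_{n\in\NN}\in\SSS(\EE)$ a.s. If it is unbounded, then necessarily $\beta=0$.
\end{proof}

\begin{remark}
We comment on the relation to earlier work.
\begin{enumerate}
\item Corollary~\ref{c:43} contains the convergence statements of \cite[Corollary~3.2]{Vu}. Indeed, let $(\mathcal F_n)_{n\in\NN}$ be a filtration and set $Y_n=\sum_{k\leq n}\E[\|\xi_k\|\,|\mathcal F_k]$. Then $\E\sum_n\|\xi_n\|1_{\{Y_n\leq M\}}\leq M$ for every $M>0$, so $\sum_n\|\xi_n\|<+\infty$ a.s.\ whenever $(Y_n)_{n\in\NN}$ is bounded a.s. We do not consider the variable metrics of \cite[Theorem~3.1]{Vu}.
\item No filtration appears in Corollary~\ref{c:43}. The operators and the starting point may depend on the whole noise sequence.
\item Removing a telescoping part of the noise by summation by parts is a classical device \cite{BMP}. The decomposition in Proposition~\ref{p:43} resembles the restarted virtual iterates of \cite{Kol}, where finite-horizon bounds are derived for gradient descent with correlated noise. Nonsummable errors in Tseng's method are also studied in \cite{LMT}.
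\end{enumerate}
\end{remark}

For angle bounded operators the noise may be much larger, and the step sizes may vanish.

\begin{theorem}\label{t:angle}
Let $(\gamma_n)_{n\in\NN}$ be a bounded deterministic sequence in $\RPP$ with $\sum_n\gamma_n=+\infty$, and let $(\xi_n)_{n\in\NN}$ be quasi-orthogonal with a profile satisfying \eqref{e:RM}. Then there is an event of probability one on which $(x_n)_{n\in\NN}$ converges weakly to a point in $Z$, simultaneously for all choices of the remaining data in Algorithm~\ref{a:1} such that $A$ and $B$ are angle bounded.
\end{theorem}

\begin{proof}
We use the notation of Proposition~\ref{p:RM} and fix an outcome for which $\sum_k\pi_k<+\infty$. Let $\kappa$ be a constant in \eqref{e:angle} for both $A$ and $B$.

\emph{Step 1: two basic inequalities.} If $\beta>0$, apply \eqref{e:angle} to $B$ with $x=\hx$, $z=p_n$, and $y=p_n-(Bp_n-B\hx)/(2\beta)$. This gives $\|Bp_n-B\hx\|^2\leq4\kappa\beta D_n$ (compare \cite{BH}), which is also true if $\beta=0$. Hence, for all $i$ and $n$,
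\begin{equation}\label{e:coco}
|\scal{Bp_n-B\hx}{b_i}|\leq D_n/2+2\kappa\beta\|b_i\|^2 .
\end{equation}
Set $\phi_n=D_n+\beta\|b_n\|^2$ and $\delta_n=\Delta_n^2+\gamma_n\phi_n$. By \eqref{e:angle} and \eqref{e:coco},
\begin{align*}
\scal{v_n}{w_i-w_n}&=\scal{u_n+B\hx}{w_i-w_n}+\scal{Bp_n-B\hx}{p_i-p_n}+\scal{Bp_n-B\hx}{b_n-b_i}\\
&\leq C(\phi_i+\phi_n).
\end{align*}
Also, \eqref{e:D} and \eqref{e:coco} give $2\gamma_n\scal{v_n}{w_n-\hx}\geq\gamma_n\phi_n-C\|b_n\|^2$. Thus, whenever $R\geq\max\{\rho_i,\rho_n\}$, Lemma~\ref{l:step} yields
\begin{align}
\|x_{n+1}-\hx\|^2+\varepsilon\delta_n&\leq\|x_n-\hx\|^2+\scal{\xi_n}{\Psi(w_n,\hx)}+C\rho_n^2\|\xi_n\|^2,\label{e:H1}\\
\|x_{n+1}-w_i\|^2&\leq\|x_n-w_i\|^2+C\gamma_n(\phi_i+\phi_n)+\scal{\xi_n}{\Psi(w_n,w_i)}+CR^2\|\xi_n\|^2.\label{e:H2}
\end{align}

\emph{Step 2: regularity of the trajectory.} Fix $k$ and set $T=T_k$, $R_k=\max_{n\in I_k}\rho_n$, and $E_k=\sum_{n\in I_k}\delta_n$. Let $P$ be the step function equal to $w_n$ on $Q_n$. We claim that
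\begin{equation}\label{e:reg}
[P]^2\leq C(E_k+R_k^2\pi_k).
\end{equation}
If $t$ has relative position $\lambda\in[0,1]$ in $Q_n$, set $V(t,z)=(1-\lambda)\|x_n-z\|^2+\lambda\|x_{n+1}-z\|^2$. Let $0<H<T$, $t\in Q_i$, and $t+H\in Q_j$. Then
\begin{equation}\label{e:V}
\tfrac12\|P(t+H)-P(t)\|^2\leq V(t+H,w_i)-V(t,w_i)+\chi(t),\qquad
\chi(t)=\begin{cases}\Delta_i^2+\Delta_j^2,&i<j;\\H\Delta_i^2/\gamma_i,&i=j.\end{cases}
\end{equation}
Indeed, if $i<j$, then $V(t,w_i)\leq\Delta_i^2$ and $\frac12\|w_j-w_i\|^2\leq V(t+H,w_i)+\Delta_j^2$. If $i=j$, the slope of $V(\cdot,w_i)$ on $Q_i$ is at least $-\Delta_i^2/\gamma_i$. For each $n$, the sets of $t$ with $i=n<j$ and with $i<j=n$ each have measure at most $H$. Therefore $\int_0^{T-H}\chi\leq3HE_k$.

After division by $\gamma_n$, \eqref{e:H2} bounds the slope of $V(\cdot,w_i)$ on $Q_n$. Integrate this bound over $[t,t+H]$, insert it into \eqref{e:V}, and integrate over $t$. By Fubini's theorem,
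\[
\frac1{2H}\int_0^{T-H}\|P(t+H)-P(t)\|^2dt\leq CE_k+CR_k^2\pi_k+2\int_0^T\scal{\eta^k(u)}{G(P(u))^*Y(u)}du,
\]
where $Y$ is built from $P$ as in Lemma~\ref{l:besov}(iii). Since $\|Y\|_\infty\leq CR_k$ and $[Y]\leq3[P]$, the function $F=G(P)^*Y$ satisfies $\|F\|_\infty\leq CR_k^2$ and $[F]\leq CR_k[P]$. Lemma~\ref{l:besov}(i) then gives $[P]^2\leq C(E_k+R_k^2\pi_k+R_k\sqrt{\pi_k}\,[P])$. As $[P]$ is finite, \eqref{e:reg} follows.

\emph{Step 3: Fej\'er-type behavior.} Let $R\geq R_k$, and let $z$ be either $\hx$ or a point $w_i$ with $\rho_i\leq R$. Then $F=\Psi(P,z)$ satisfies $\|F\|_\infty\leq CR^2$ and $[F]\leq CR[P]$. By Lemma~\ref{l:besov}(i)--(ii), \eqref{e:reg}, and Young's inequality, every interval of integers $J\subset I_k$ satisfies
\begin{equation}\label{e:noise}
\Big|\sum_{n\in J}\scal{\xi_n}{\Psi(w_n,z)}\Big|\leq\frac\varepsilon2E_k+\begin{cases}CR^2\pi_k,&J=I_k;\\CR^2\sqrt{\pi_k},&J\neq I_k.\end{cases}
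\end{equation}
Set $\alpha_k=\|x_{2^k}-\hx\|^2$. Summing \eqref{e:H1} over $I_k$ and over its initial segments, we get
\[
\alpha_{k+1}+\frac\varepsilon2E_k\leq\alpha_k+CR_k^2\pi_k\quad\text{and}\quad\max_{n\in I_k}\|x_n-\hx\|^2\leq\alpha_k+\frac\varepsilon2E_k+CR_k^2\sqrt{\pi_k}.
\]
Hence $R_k^2\leq2+4\alpha_k+CR_k^2\sqrt{\pi_k}$. For large $k$, it follows that $R_k^2\leq8(1+\alpha_k)$ and $1+\alpha_{k+1}+\varepsilon E_k/2\leq(1+C\pi_k)(1+\alpha_k)$. Thus $(\rho_n)_{n\in\NN}$ is bounded and $\sum_n\delta_n<+\infty$. An interval of positive integers consists of full blocks $I_k$ and at most two partial ones. So \eqref{e:noise} gives
\begin{equation}\label{e:tail}
\tau_m:=\sup_{N>m}\ \sup_{z\in\{\hx,w_0,w_1,\ldots\}}\Big|\sum_{n=m}^{N-1}\scal{\xi_n}{\Psi(w_n,z)}\Big|\to0 .
\end{equation}
By \eqref{e:H1} and \eqref{e:tail}, $(\|x_n-\hx\|)_{n\in\NN}$ converges.

\emph{Step 4: cluster points.} For large $N$, let $m$ be the largest integer such that $\sum_{n=m}^{N-1}\gamma_n\geq1$, and let $i=i(N)$ minimize $\phi_i$ over $\{m,\ldots,N-1\}$. As $N\to\infty$, we have $m\to\infty$ and $\phi_i\leq\sum_{n\geq m}\delta_n\to0$. Since $\sum_{n=i}^{N-1}\gamma_n\leq1+\sup_n\gamma_n$, summing \eqref{e:H2} gives
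\[
\|x_N-w_i\|^2\leq\Delta_i^2+C\phi_i+\tau_i+C\sum_{n\geq i}(\delta_n+\|\xi_n\|^2)\to0 .
\]
Suppose that $x_N\weakly z$ along a subsequence. Then $w_i\weakly z$ and $p_i\weakly z$ along it. For every $(y,v)\in\gra A$, \eqref{e:angle} yields
\[
\scal{v+B\hx}{w_i-y}+\scal{By-B\hx}{p_i-y}\leq\kappa D_i\to0,
\]
so that $\scal{v+By}{z-y}\leq0$. By maximality of $A+B$, $z\in Z$. Opial's lemma ends the proof.
\end{proof}

\begin{remark}
When $\HH=\RR$ and $A=B=0$, Theorem~\ref{t:angle} contains the Rademacher--Menshov theorem on orthogonal series \cite{KS}. The idea of pairing $B^{1/2}_{2,\infty}$ regularity in time with a forcing term in $B^{-1/2}_{2,1}$ goes back to Savar\'e's work on parabolic variational inequalities \cite{Sav}. Step~2 carries it over to a splitting scheme with angle bounded operators and state-dependent errors.
\end{remark}

\section{Necessity of the conditions}\label{s:4}

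Take $B=0$, $\gamma_n\equiv1$, $\EE=\HH$, $G_1=G_3\equiv\operatorname{Id}$, and $G_2=0$. Then \eqref{e:alg} becomes
\begin{equation}\label{e:ppa}
(\forall n\in\NN)\quad x_{n+1}=J_A(x_n+\xi_n).
\end{equation}

\begin{theorem}\label{t:sharp}
Let $q\geq2$ be an integer and let $(\sigma_n)_{n\in\NN}$ be a nonincreasing sequence in $\RPP$. Then the following hold.
\begin{enumerate}
\item Suppose that $\sum_n\sigma_n^{4/3}=+\infty$. Then there exist a Hilbert space $\HH$, a deterministic maximally monotone operator $A$ on $\HH$ with $\zer A\neq\varnothing$, and centered $q$-wise independent random vectors $(\xi_n)_{n\in\NN}$ with $\|\xi_n\|\leq\sigma_n$, such that the sequence \eqref{e:ppa} is unbounded for every outcome and every $x_0\in\HH$.
\item Suppose that $\sum_n\sigma_n^2\log^2(n+2)=+\infty$. Then the same conclusion holds with $A$ the normal cone operator of a closed convex set, so that $J_A$ is the projector onto that set.
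\end{enumerate}
\end{theorem}

In both constructions the iterate is a traveling bump, and the next error always arrives near its peak. The following lemma randomizes such a trajectory in such a way that different outcomes are almost orthogonal. It uses Joffe's construction of $q$-wise independent variables \cite{Joffe}.

\begin{lemma}\label{l:iota}
Let $X$ be $\RR$ with the Lebesgue measure or $\ZZ$ with the counting measure. Let $I$ be a finite interval of integers, let $(Q_n)_{n\in I}$ be disjoint measurable subsets of $X$, let $e_n\in L^2(X)$ vanish outside $Q_n$, and let $\lambda>0$. Then there is a finite family $(\iota_s)_{s\in\mathcal P}$ of linear isometries from $L^2(X)$ into a Hilbert space $\KK$ such that the following hold.
\begin{enumerate}
\item If $s\neq s'$, then $|\scal{\iota_sg}{\iota_{s'}f}|\leq q\|f\|_\infty\max_{n\in I}\int_{Q_n}|g|$ for all $f,g\in L^2(X)$ with $f$ bounded.
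\item If $s$ is uniformly distributed on $\mathcal P$, then $(\iota_se_n)_{n\in I}$ is $q$-wise independent and $\sum_{n\in I}\|\E\,\iota_se_n\|\leq\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p>|I|$ be a prime and let $\mathcal P$ be the set of polynomials of degree less than $q$ over $\mathbb F_p$. Let $(\mathsf e_\alpha)$ be an orthonormal basis of a Euclidean space $\mathcal V$, indexed by the disjoint union of $\mathbb F_p$ and $\mathcal P$, and set $\KK=L^2(X;\mathcal V)$. Define $\iota_sf=f\mathsf e_{s(n)}$ on $Q_n$, and $\iota_sf=f\mathsf e_s$ outside $\bigcup_nQ_n$. Two distinct polynomials agree at fewer than $q$ points, which gives (i). The values of a uniform $s\in\mathcal P$ at up to $q$ distinct points are independent and uniform. Hence the vectors $\iota_se_n=e_n\mathsf e_{s(n)}$ are $q$-wise independent and $\|\E\,\iota_se_n\|=\|e_n\|/\sqrt p$. For large $p$, we get (ii).
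\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Since $J_A$ is nonexpansive, unboundedness in \eqref{e:ppa} is not affected by a change of $x_0$ or by a summable change of the errors. It therefore suffices to find, for each outcome, one unbounded trajectory, with $q$-wise independent errors such that $\sum_n\|\E\xi_n\|<+\infty$ and $\|\xi_n\|\leq\sigma_n+(n+1)^{-9/8}$. Indeed, the errors
\[
\frac{\sigma_n}{\sigma_n+(n+1)^{-9/8}+\|\E\xi_n\|}\,(\xi_n-\E\xi_n)
\]
then have all the required properties.

\medskip
(i): By this observation, we may assume that $\sigma_n\geq(n+1)^{-9/8}$. Fix an integer $L\geq1$. We construct a \emph{stage}, which starts as late as we wish and drives \eqref{e:ppa} from $0$ to a point of norm at least $L-2$. Set $c_0=e^{-5}/16$ and $K=(L+2q+2)/c_0$.

\emph{The mesh.} The sequence $h_n=\max\{K,(K/\sigma_n)^{2/3}\}$ is nondecreasing, $h_n=O(n^{3/4})$, and $\sum_nh_n^{-2}=+\infty$. Define $d_n$ by $1/d_n=\sup_{i\in\NN}(h_{n+i}-i)$. Then $h_n\leq1/d_n\leq1/d_{n+1}\leq1/d_n+1$, and $1/d_n\leq h_{2n}$ for large $n$. Hence $(d_n)_{n\in\NN}$ is nonincreasing and
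\begin{equation}\label{e:d}
Kd_n\leq1,\qquad Kd_n^{3/2}\leq\sigma_n,\qquad\sum_{n\in\NN}d_n^2=+\infty .
\end{equation}
Set $\theta_n=\sum_{k<n}d_k$. Since $1\leq d_n/d_{n+1}\leq1+d_n\leq e^{d_n}$,
\begin{equation}\label{e:dreg}
(\forall k,n\in\NN)\quad e^{-|\theta_k-\theta_n|}\leq d_k/d_n\leq e^{|\theta_k-\theta_n|}.
\end{equation}
Let the starting time $m$ be any index with $\theta_m\geq1$. Let $l$ be the largest index with $\theta_m-\theta_l\geq1$. For $n\geq m$, set $t_n=\sum_{k=m}^{n-1}d_k^2$, and let $N$ be the first index with $t_N\geq L$. Then $t_N\leq L+1$.

\emph{The trajectory.} In $L^2(\RR)$, set
\[
U_n=e^{-|\,\cdot\,-\theta_n|},\quad Q_n=[\theta_n,\theta_n+d_n/4],\quad e_n=Kd_n1_{Q_n},\quad S_n=\sum_{k=l}^{n-1}e_k,\quad f_n=U_n+S_n,
\]
and $g_n=f_n+e_n-f_{n+1}=U_n-U_{n+1}$. By \eqref{e:d}, $\|e_n\|\leq\sigma_n$ and $\|f_n\|_\infty\leq2$. Also $\|f_m\|\leq2$, because $\|U_m\|=1$ and the support of $S_m$ has measure at most $1$. Let $m\leq n<N$ and $l\leq j\leq N$, and write $\delta=\theta_j-\theta_{n+1}$ and $\mu=\min\{1,|\delta|\}$.

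We have $\scal{U_n}{U_j}=1-\psi(\theta_j-\theta_n)$, where $\psi(a)=1-(1+|a|)e^{-|a|}$. Here $\psi'(a)=ae^{-|a|}$, $|\psi''|\leq1$, and $\psi''$ is $2$-Lipschitzian. By Taylor's formula,
\begin{align}
\scal{g_n}{U_{n+1}-U_j}&=\psi(\delta+d_n)-\psi(\delta)-\psi(d_n)\notag\\
&=d_n\psi'(\delta)+\int_0^{d_n}(d_n-a)\big(\psi''(\delta+a)-\psi''(a)\big)da\geq d_n\psi'(\delta)-d_n^2\mu.\label{e:bump}
\end{align}
Also, $\scal{g_n}{U_{n+1}}=-\psi(d_n)\geq-d_n^2$.

Since $d_n\leq1$, we have $|g_n|\leq2d_nU_n$ on $\RR$, $g_n\geq d_nU_n/4$ on $\left]-\infty,\theta_n+d_n/4\right]$, and $g_n\leq-d_nU_n$ on $\left[\theta_{n+1},+\infty\right[$. The first bound and \eqref{e:dreg} give
\begin{equation}\label{e:cell}
(\forall k\in\NN)\quad\int_{Q_k}|g_n|\leq d_n^2 .
\end{equation}
The other two show that $\scal{g_n}{e_k}$ is positive for $k\leq n$ and negative for $k>n$. With \eqref{e:dreg}, they also give $|\scal{g_n}{e_k}|\geq c_0Kd_n^2d_k$ whenever $|\theta_k-\theta_n|\leq2$. Thus $\scal{g_n}{S_{n+1}-S_j}$ is the sum of $|\scal{g_n}{e_k}|$ over the intervals $[\theta_k,\theta_{k+1}]$ which tile the segment between $\theta_{n+1}$ and $\theta_j$. Those within distance $\mu$ of $\theta_{n+1}$ satisfy $|\theta_k-\theta_n|\leq2$ and have total length at least $\mu$. Therefore
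\begin{equation}\label{e:gain}
\scal{g_n}{S_{n+1}-S_j}\geq c_0Kd_n^2\mu,\quad\text{and, taking $j=l$,}\quad\scal{g_n}{S_{n+1}}\geq c_0Kd_n^2 .
\end{equation}

\emph{The operator.} Apply Lemma~\ref{l:iota} with $I=\{l,\ldots,N-1\}$ and $\lambda=2^{-L}$. In $\HH_L=\KK\oplus\RR$, set
\[
z_n^s=(\iota_sf_n,t_n),\qquad\xi_n^s=(\iota_se_n,0),\qquad v_n^s=z_n^s+\xi_n^s-z_{n+1}^s=(\iota_sg_n,-d_n^2).
\]
We claim that $\Gamma=\{(0,0)\}\cup\{(z_{n+1}^s,v_n^s)\mid m\leq n<N,\ s\in\mathcal P\}$ is monotone. Let $m\leq j\leq N$. Since $|t_{n+1}-t_j|\leq(L+1)\mu$ and $c_0K\geq L+2$, \eqref{e:bump} and \eqref{e:gain} give $\scal{v_n^s}{z_{n+1}^s-z_j^s}\geq d_n\psi'(\delta)$. As $\psi'$ is odd, we obtain, for $m\leq n<n'<N$,
\[
\scal{v_n^s-v_{n'}^s}{z_{n+1}^s-z_{n'+1}^s}\geq(d_n-d_{n'})\psi'(\theta_{n'+1}-\theta_{n+1})\geq0 .
\]
If $s\neq s'$, then Lemma~\ref{l:iota}(i), \eqref{e:cell}, and \eqref{e:gain} give
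\[
\scal{v_n^s}{z_{n+1}^s-z_j^{s'}}\geq\big(c_0K-1-2q-(L+1)\big)d_n^2=0 .
\]
The same bound holds with $0$ in place of $z_j^{s'}$. This proves the claim. Let $A_L$ be a maximally monotone operator whose graph contains $\Gamma$. Then $J_{A_L}0=0$ and $z_{n+1}^s=J_{A_L}(z_n^s+\xi_n^s)$. Since $\|z_m^s\|\leq2$ and $\|z_N^s\|\geq L$, the trajectory which starts from $0$ at time $m$ has norm at least $L-2$ at time $N$, for every $s$.

\emph{Conclusion.} Choose the stages $L=1,2,\ldots$ on disjoint time intervals, and draw their parameters $s$ uniformly and independently. Let $\HH=\bigoplus_L\HH_L$ and let $A$ act componentwise. Since $J_{A_L}0=0$, $A$ is maximally monotone, $0\in A0$, and $J_A$ acts componentwise. Let $\xi_n=\xi_n^s\in\HH_L$ during stage $L$, and $\xi_n=0$ outside the stages. These errors are $q$-wise independent and have summable means. If $x_0=0$, the $L$th component of $x_n$ remains $0$ until stage $L$ begins. Hence $\sup_n\|x_n\|\geq L-2$ for every $L$.

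\medskip
(ii): For $i\geq1$ and $h\in\ZZ$, set $\ell_i=\log(ei)/i$ and $\Lambda(h)=\sum_{1\leq i\leq|h|}\ell_i$. The sequence $(\ell_i)_{i\geq1}$ is nonincreasing, $\ell_1=1$, $\ell_i\leq2\ell_h$ if $i\geq h/2$, and $\Lambda(h)$ is comparable to $\log^2(eh)$ for $h\geq1$. We first show that, with an absolute constant $C$,
\begin{equation}\label{e:log}
(\forall h,r\geq1)\quad\sum_{i=1}^r\ell_i\big(\Lambda(h+i)-\Lambda(h-i)\big)\leq C\Lambda(\mu),\quad\text{where }\mu=\min\{h,r\}.
\end{equation}
For $i\leq h/2$, the difference in parentheses is at most $4i\ell_h\leq4i\ell_\mu$, so these terms contribute at most $4\log^2(e\mu)$. Other terms occur only if $h\leq2\mu$. Those with $h/2<i<2h$ contribute at most
\[
4\ell_h\sum_{a=0}^{3h}\big(\Lambda(3h)-\Lambda(a)\big)=4\ell_h\sum_{a=1}^{3h}a\ell_a\leq12\log^2(3eh).
\]
For $i\geq2h$, the difference is at most $4h\ell_i$, and $4h\sum_{i\geq2h}\ell_i^2\leq C\log^2(eh)$. This proves \eqref{e:log}.

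\emph{One block.} Let $c\in\left]0,1\right[$ be small and $k_0$ be large, depending only on $q$. For $k\geq k_0$, set $r=r_k=2^{\lfloor k/2\rfloor}$ and $\varsigma=\varsigma_k=\min\{\sigma_{2^{k+1}},2^{-k/2}\}$. The hypothesis implies that $\sum_k2^kk^2\varsigma_k^2=+\infty$. In $\ell^2(\ZZ)$, set
\[
W=\max\{\Lambda(r)-\Lambda,0\},\quad Q_n=\{n\},\quad e_n=\varsigma1_{\{n\}},\quad S_n=\sum_{i=-r}^{n-1}e_i,\quad f_n=c\varsigma W(\cdot-n)+S_n .
\]
Then $g_n=f_n+e_n-f_{n+1}=c\varsigma\sum_{i=1}^r\ell_i(1_{\{n+1-i\}}-1_{\{n+i\}})$. Let $0\leq n<2^k$, $0\leq j\leq2^k$, $h=n+1-j$, and $\mu=\min\{|h|,r\}$. A direct computation gives
\[
\scal{g_n}{f_{n+1}-f_j}=c\varsigma^2\Lambda(\mu)-c^2\varsigma^2\sum_{i=1}^r\ell_i\big(\ell_i+W(h-i)-W(h+i-1)\big).
\]
The last sum is $0$ if $h=0$, at most $\sum_{i\geq1}\ell_i^2$ if $h<0$, and at most $\sum_{i\geq1}\ell_i^2+C\Lambda(\mu)$ if $h>0$, by \eqref{e:log}. Hence, for small $c$,
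\begin{equation}\label{e:same}
\scal{g_n}{f_{n+1}-f_j}\geq c\varsigma^2\Lambda(\mu)/2 .
\end{equation}
Apply Lemma~\ref{l:iota} with $I=\{-r,\ldots,2^k-1\}$ and $\lambda=2^{-k}$, and call $\KK_k$ the resulting space. Set $\tau_k=c\varsigma^2\Lambda(r)/2$. For $s\neq s'$, $c\leq1/(4q)$, and $k_0$ large,
\begin{equation}\label{e:diff}
\scal{\iota_sg_n}{\iota_sf_{n+1}-\iota_{s'}f_j}\geq c\varsigma^2\Big(\Lambda(r)-c\sum_{i\geq1}\ell_i^2-q\big(c\Lambda(r)+1\big)\Big)\geq\tau_k .
\end{equation}
Enlarging $k_0$, we also have $r\Lambda(r)\tau_k\leq1$.

\emph{The convex set.} Write each time $\nu\geq2^{k_0}$ as $\nu=2^k+n$ with $0\leq n<2^k$. Set $t_0=0$. Set $t_{\nu+1}=t_\nu+\tau_k/(1+t_\nu)$ if $\nu\geq2^{k_0}$ and $n\geq r_k$, and $t_{\nu+1}=t_\nu$ otherwise. Since $\sum_k(2^k-r_k)\tau_k=+\infty$, we have $t_\nu\to+\infty$. Let $\omega=(s_k)_{k\geq k_0}$ consist of independent uniform parameters. In $\HH=(\bigoplus_k\KK_k)\oplus\RR$, let $z_\nu(\omega)$ have last component $t_\nu$ and $k$th component $\iota_{s_k}f_j$, where $f_j$ refers to block $k$ and $j$ is the point of $\{0,\ldots,2^k\}$ closest to $\nu-2^k$. This vector is in $\HH$, because $\|f_0\|^2=O(k^42^{-k/2})$ in block $k$. Let $\xi_\nu=\iota_{s_k}e_n\in\KK_k$, and $\xi_\nu=0$ for $\nu<2^{k_0}$. We claim that
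\begin{equation}\label{e:proj}
\scal{z_\nu(\omega)+\xi_\nu(\omega)-z_{\nu+1}(\omega)}{z_{\nu+1}(\omega)-z_{\nu'}(\omega')}\geq0\quad\text{for all }\nu,\nu',\omega,\omega'.
\end{equation}
This is trivial for $\nu<2^{k_0}$. Otherwise the left-hand side is the scalar product in \eqref{e:same} or \eqref{e:diff}, minus $\chi=(t_{\nu+1}-t_\nu)(t_{\nu+1}-t_{\nu'})$. We always have $\chi\leq\tau_k$, which settles the cases $s_k\neq s_k'$ and $\mu=r$. We have $\chi\leq0$ if $n<r$ or $\nu'>\nu$. In the remaining case $0<h<r\leq n$, so $\nu'=\nu+1-h$ and $\chi\leq r\tau_k^2\leq c\varsigma^2/2$. Then \eqref{e:same} applies again, and the claim is proved.

Let $A$ be the normal cone operator of the closed convex hull of all the points $z_\nu(\omega)$. By \eqref{e:proj}, $z_{\nu+1}(\omega)=J_A(z_\nu(\omega)+\xi_\nu(\omega))$, and $\|z_\nu(\omega)\|\geq t_\nu\to+\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{t:sharp} calls for three comments.
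\begin{enumerate}
\item With Corollary~\ref{c:43} and Theorem~\ref{t:angle}, it gives the two equivalences stated in the abstract. Both examples are infinite-dimensional, and we make no claim of necessity in a fixed finite dimension.
\item In both examples, $(\xi_n(\omega))_{n\in\NN}$ is an orthogonal sequence in $\HH$ for every $\omega$. So, if $\sum_n\sigma_n^2<+\infty$, the series $\sum_n\xi_n(\omega)$ converges unconditionally, and yet the iterates are unbounded.
\item If the null set is required not to depend on the operator, the two conditions are necessary even for fully independent errors. To see this, fix $\omega$ and multiply the vectors $\xi_n(\omega)$ by independent symmetric signs. Each choice of signs is realized by a unitary operator $U$, and the iterates are unbounded for $UAU^*$.
\end{enumerate}
\end{remark}

We next show that the space $\SSS(\EE)$ in Theorem~\ref{t:path} cannot be enlarged by a single sequence. Unlike Theorem~\ref{t:sharp}, this uses unbounded step sizes and state-dependent errors.

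\begin{theorem}\label{t:max}
Let $(\xi_n)_{n\in\NN}$ be a sequence in $\EE$. Then the following are equivalent.
\begin{enumerate}
\item $(\xi_n)_{n\in\NN}\in\SSS(\EE)$.
\item In every instance of Algorithm~\ref{a:1} driven by $(\xi_n)_{n\in\NN}$ in which $\inf_n\gamma_n>0$ and $(\beta\gamma_n)_{n\in\NN}$ is constant, $(x_n)_{n\in\NN}$ converges weakly to a point in $Z$.
\item In every such instance with $B=0$ and $\beta=0$, $(x_n)_{n\in\NN}$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:path} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Assume (iii). Let $\mathcal X$ be the Banach space of sequences $g\in c_0(\EE)$ such that $(g_n-g_{n-1})_{n\in\NN}\in\ell^2(\EE)$, where $g_{-1}=0$. We regard it as a closed subspace of $c_0(\EE)\times\ell^2(\EE)$.

Fix $g\in\mathcal X$, and set $d_n=\|g_n-g_{n-1}\|+2^{-n}$, $\theta_n=\sum_{k<n}d_k$, and $\varrho_n=\exp(-\sum_{k<n}d_k^2)$. Following Bauschke and Tung \cite{BT}, take translates $U_n\in L^2(\RR)$ of a Gaussian with $\scal{U_n}{U_j}=e^{-(\theta_n-\theta_j)^2}$, and set $z_n=\varrho_nU_n$. Then $\scal{z_n-z_{n+1}}{z_{n+1}}=0$. For $j>n$ and $\delta=\theta_{j+1}-\theta_{n+1}$,
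\[
\scal{z_n-z_{n+1}}{z_{n+1}-z_{j+1}}=\varrho_{n+1}\varrho_{j+1}e^{-\delta^2}(1-e^{-2d_n\delta})>0 .
\]
We can therefore choose $\gamma_0,\gamma_1,\ldots\geq1$ recursively, so large that the pairs $(z_{n+1},(z_n-z_{n+1})/\gamma_n)$ together with $(0,0)$ form a monotone set. Let $A_0$ be a maximally monotone extension, so that $z_{n+1}=J_{\gamma_nA_0}z_n$. Since
\[
\|z_{n+1}-z_{j+1}\|^2\geq2\inf_k\varrho_k^2\,(1-e^{-\delta^2})\quad\text{and}\quad\|g_n-g_j\|\leq\min\{\delta,2\|g\|_\infty\},
\]
Kirszbraun's theorem provides a Lipschitzian map $F\colon L^2(\RR)\to\EE$ with $F(z_{n+1})=g_n$. Take $\HH=L^2(\RR)\oplus\RR$, $A(z,t)=A_0z\times\{0\}$, $B=0$, $G_1=G_2=0$, $G_3(z,t)\xi=(0,\scal{F(z)}{\xi})$, and $x_0=(z_0,0)$. Then $x_n=(z_n,\sum_{k<n}\scal{g_k}{\xi_k})$.

By (iii), the partial sums of $\sum_k\scal{g_k}{\xi_k}$ are bounded for every $g\in\mathcal X$. By the Banach--Steinhaus theorem, $g\mapsto\sum_k\scal{g_k}{\xi_k}$ is bounded on the subspace of finitely supported sequences of $\mathcal X$. By the Hahn--Banach theorem, there are $s\in\ell^1(\EE)$ and $r\in\ell^2(\EE)$ such that, on this subspace,
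\[
\sum_n\scal{g_n}{\xi_n}=\sum_n\scal{g_n}{s_n}+\sum_n\scal{g_n-g_{n-1}}{r_n}.
\]
This is \eqref{e:S}.
\end{proof}

\section{Composite inclusions and minimization problems}\label{s:5}

We return to the primal-dual model of \cite{CP12}, which is also the one treated in \cite[Section~4]{Vu}. The parallel sum of two operators is $B\,\square\,D=(B^{-1}+D^{-1})^{-1}$.

\begin{problem}\label{prob}
Let $z\in\HH$, let $A\colon\HH\to2^\HH$ be maximally monotone, and let $C\colon\HH\to\HH$ be monotone and $\nu_0$-Lipschitzian. For $i\in\{1,\ldots,m\}$, let $\GG_i$ be a Hilbert space, $r_i\in\GG_i$, and $0\neq L_i\in\BL(\HH,\GG_i)$. Let $B_i$ be maximally monotone on $\GG_i$, and let $D_i$ be monotone on $\GG_i$, with $D_i^{-1}\colon\GG_i\to\GG_i$ $\nu_i$-Lipschitzian. Suppose that the primal inclusion
\begin{equation}\label{e:primal}
z\in A\overline x+\sum_{i=1}^mL_i^*\big((B_i\,\square\,D_i)(L_i\overline x-r_i)\big)+C\overline x
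\end{equation}
has a solution. Find a primal-dual solution, that is, a point $(\overline x,\overline v_1,\ldots,\overline v_m)$ such that $z-\sum_iL_i^*\overline v_i\in A\overline x+C\overline x$ and $\overline v_i\in(B_i\,\square\,D_i)(L_i\overline x-r_i)$ for every $i$.
\end{problem}

On $\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$, define
\begin{align*}
\boldsymbol A(x,v_1,\ldots,v_m)&=(Ax-z)\times(r_1+B_1^{-1}v_1)\times\cdots\times(r_m+B_m^{-1}v_m),\\
\boldsymbol B(x,v_1,\ldots,v_m)&=\Big(Cx+\sum_iL_i^*v_i,\ D_1^{-1}v_1-L_1x,\ldots,D_m^{-1}v_m-L_mx\Big).
\end{align*}
The proof of \cite[Theorem~3.1]{CP12} shows that $\boldsymbol A$ is maximally monotone with a resolvent that acts componentwise, and that $\boldsymbol B$ is monotone and Lipschitzian with constant $\beta=\max_{0\leq i\leq m}\nu_i+(\sum_i\|L_i\|^2)^{1/2}$. It also shows that $\zer(\boldsymbol A+\boldsymbol B)$ is nonempty and consists of primal-dual solutions.

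\begin{corollary}\label{c:pd}
In Problem~\ref{prob}, suppose that $\boldsymbol B=M^{-1}\sum_{j=1}^M\boldsymbol B_j$, where the $\boldsymbol B_j$ are Lipschitzian and not necessarily monotone. Let $(N_n)_{n\in\NN}$ be a nondecreasing sequence of positive integers with $\sum_nN_n^{-2/3}<+\infty$. Let the indices $j(n,l)$, for $n\in\NN$ and $1\leq l\leq N_n$, be uniform on $\{1,\ldots,M\}$ and pairwise independent, and set $\widehat{\boldsymbol B}_n=N_n^{-1}\sum_l\boldsymbol B_{j(n,l)}$. Let $\varepsilon\in\left]0,1/(\beta+1)\right[$, let $(\gamma_n)_{n\in\NN}$ be a sequence in $[\varepsilon,(1-\varepsilon)/\beta]$, and set
\begin{equation}\label{e:batch}
(\forall n\in\NN)\quad\left\lfloor\begin{array}{l}
\boldsymbol p_n=J_{\gamma_n\boldsymbol A}(\boldsymbol x_n-\gamma_n\widehat{\boldsymbol B}_n\boldsymbol x_n)\\
\boldsymbol x_{n+1}=\boldsymbol p_n+\gamma_n(\widehat{\boldsymbol B}_n\boldsymbol x_n-\widehat{\boldsymbol B}_n\boldsymbol p_n).
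\end{array}\right.
\end{equation}
Then, a.s., $(\boldsymbol x_n)_{n\in\NN}$ converges weakly to a primal-dual solution for every $\boldsymbol x_0$.
\end{corollary}

\begin{proof}
Let $(\mathsf e_j)_{1\leq j\leq M}$ be the canonical basis of $\EE=\RR^M$, let $\overline{\mathsf e}$ be its barycenter, and set $\xi_n=\gamma_nN_n^{-1}\sum_l(\mathsf e_{j(n,l)}-\overline{\mathsf e})$. Then \eqref{e:batch} is \eqref{e:alg} with $G_2=0$ and $G_1(\boldsymbol x)\xi=G_3(\boldsymbol x)\xi=-\sum_j\scal{\xi}{\mathsf e_j}\boldsymbol B_j\boldsymbol x$. By pairwise independence, $(\xi_n)_{n\in\NN}$ is quasi-orthogonal with profile $\gamma_nN_n^{-1/2}\leq\beta^{-1}N_n^{-1/2}$. Apply Corollary~\ref{c:43}.
\end{proof}

For minimization problems, one sample per iteration is enough.

\begin{corollary}\label{c:min}
Let $f\colon\HH\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous, and convex. Let $h_1,\ldots,h_M\colon\HH\to\RR$ have $\beta$-Lipschitzian gradients, where $\beta>0$. Suppose that $h=M^{-1}\sum_jh_j$ is convex and that $f+h$ has a minimizer. Let $(j(n))_{n\in\NN}$ be uniform on $\{1,\ldots,M\}$ and pairwise independent. Let $(\gamma_n)_{n\in\NN}$ be a sequence in $\left]0,1/\beta\right[$ such that $\sum_n\gamma_n=+\infty$ and $\sum_n\gamma_n^2\log^2(n+2)<+\infty$. Set
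\[
(\forall n\in\NN)\quad\left\lfloor\begin{array}{l}
p_n=\prox_{\gamma_nf}\big(x_n-\gamma_n\nabla h_{j(n)}(x_n)\big)\\
x_{n+1}=p_n+\gamma_n\big(\nabla h_{j(n)}(x_n)-\nabla h_{j(n)}(p_n)\big),
\end{array}\right.
\]
where $\prox_{\gamma f}=J_{\gamma\partial f}$. Then, a.s., $(x_n)_{n\in\NN}$ converges weakly to a minimizer of $f+h$ for every $x_0$.
\end{corollary}

\begin{proof}
Argue as in Corollary~\ref{c:pd}, with $N_n=1$ and $\sigma_n=\gamma_n$, and apply Theorem~\ref{t:angle} to $A=\partial f$ and $B=\nabla h$.
\end{proof}

\begin{remark}
We close with two comparisons.
\begin{enumerate}
\item With batches of size $N_n$, summability of the standard deviations amounts to $\sum_nN_n^{-1/2}<+\infty$, while the martingale argument of \cite{BMSV} needs $\sum_nN_n^{-1}<+\infty$ and fully independent samples. Corollary~\ref{c:pd} needs $\sum_nN_n^{-2/3}<+\infty$ and only pairwise independence.
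\item In Corollaries~\ref{c:pd} and \ref{c:min}, the null set depends only on the indices and the step sizes. Almost every sampling sequence, drawn once, therefore works for all problems with $M$ terms for which these step sizes are admissible.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BH} J.-B. Baillon and G. Haddad, Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, \emph{Israel J. Math.} 26 (1977), 137--150.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BT} H. H. Bauschke and T. T. Tung, Ces\`aro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.

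\bibitem{BMSV} R. I. Bo\c t, P. Mertikopoulos, M. Staudigl, and P. T. Vuong, Minibatch forward-backward-forward methods for solving stochastic variational inequalities, \emph{Stoch. Syst.} 11 (2021), 112--139.

\bibitem{BB} H. Br\'ezis and F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, \emph{Adv. Math.} 18 (1975), 115--147.

\bibitem{BAC} L. M. Brice\~no-Arias and P. L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, \emph{SIAM J. Optim.} 21 (2011), 1230--1250.

\bibitem{CM} P. L. Combettes and J. I. Madariaga, Asymptotic analysis of an abstract stochastic scheme for solving monotone inclusions, arXiv:2512.03023, 2025.

\bibitem{CP12} P. L. Combettes and J.-C. Pesquet, Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators, \emph{Set-Valued Var. Anal.} 20 (2012), 307--330.

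\bibitem{CP15} P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping, \emph{SIAM J. Optim.} 25 (2015), 1221--1248.

\bibitem{CSSV} S. Cui, U. V. Shanbhag, M. Staudigl, and P. T. Vuong, Stochastic relaxed inertial forward-backward-forward splitting for monotone inclusions in Hilbert spaces, \emph{Comput. Optim. Appl.} 83 (2022), 465--524.

\bibitem{Joffe} A. Joffe, On a set of almost deterministic $k$-independent random variables, \emph{Ann. Probab.} 2 (1974), 161--162.

\bibitem{KS} B. S. Kashin and A. A. Saakyan, \emph{Orthogonal Series}, American Mathematical Society, 1989.

\bibitem{Kol} A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan, Gradient descent with linearly correlated noise: theory and applications to differential privacy, \emph{Adv. Neural Inf. Process. Syst.} 36 (2023); arXiv:2302.01463.

\bibitem{KC} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

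\bibitem{LMT} B. K. Le, B. S. Mordukhovich, and M. A. Th\'era, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536, 2026.

\bibitem{Rock} R. T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{Sav} G. Savar\'e, Weak solutions and maximal regularity for abstract evolution inequalities, \emph{Adv. Math. Sci. Appl.} 6 (1996), 377--418.

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\bibitem{Vu} B. C. V\~u, Almost sure convergence of the forward-backward-forward splitting algorithm, \emph{Optim. Lett.} 10 (2016), 781--803; arXiv:1505.05118.

\end{thebibliography}
\end{document}
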